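# Reprogramming a Trained Mean-Field Recurrent Network by Arbitrarily Small Changes of Its Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chaotic random network whose readout is fed back and trained by the delta rule can learn a constant target and settle at a fixed point. We show that its output can be driven far from that target by perturbations of arbitrarily small amplitude. We consider tanh units in the mean-field limit, take the target above the critical feedback, and assume that unperturbed training converges. Fix any continuous waveform of finite duration that starts at the target value, and any accuracy. For every small $\epsilon$ we construct a perturbation of the target, of amplitude $\epsilon$ and duration $O(\epsilon^{-2})$, after which the network plays that waveform. It does so with the target exactly constant again and learning still on. If the trained state is linearly stable, we prove that a duration of order $\epsilon^{-2}$ is necessary. Convergence and stability are proved for every gain $g>1$ when the learning rate is at most $1/16$ and the target is sufficiently large.

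## 1 Introduction

Large random recurrent networks become chaotic when their gain exceeds one [1]. Feeding back a trained readout can turn this activity into a prescribed output [2]. For trained fixed points, mean-field theory describes the local response [3] and the dependence of the attractors on the readout [4]. Online training has also been studied, through interference between trials [5] and through dynamical mean-field theory (DMFT) [6].

Vaidya [7] recently followed a tanh network through slow delta-rule training. In that analysis the growing output acts as a control parameter. Fast fluctuations vanish when it passes a critical value $y_c$, and the network then approaches a stable state. The DMFT equations of [7] allow a general target, but they are solved for a constant one. Since a teaching signal is never exactly constant, we ask how far this restriction can be relaxed.

The answer depends on how the perturbation is measured. Suppose that training on a constant $a>y_c$ converges. If the trained state is linearly stable, it survives every perturbation of small total energy (Theorem 2). Small amplitude, however, gives no protection. A perturbation of size $\epsilon$ and duration $O(\epsilon^{-2})$ can make the network subsequently trace any chosen waveform starting at $a$ (Theorem 1). The perturbation is independent of the random connectivity, and the output stays close to $a$ while it is applied. One choice of waveform undoes the transition for as long as desired.

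Related failures are known in adaptive control. Poor excitation permits bursting [8], sinusoidal disturbances can destabilize controllers with unmodelled dynamics [9], and Tsakalis [10] derived worst-case lower bounds from a general bursting scenario. We take from this literature the idea of quiet parameter drift followed by a burst. The new conclusions are that the entire shape of the burst can be prescribed, in an initially chaotic nonlinear network, by acting on the target alone, and in a time of optimal order. Universality results for circuits with feedback [11] allow the feedback function to be chosen freely. Here the readout can be reached only through the learning rule.

The main observation is geometric. Along a given output trajectory, the delta rule moves readouts rigidly. A small oscillation therefore rotates the readout, and oscillations of several frequencies move it densely through an infinite-dimensional affine space.

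Sections 2 and 3 give the model, its DMFT and the theorems. Section 4 derives the rotations, and Section 5 constructs a readout that stores a waveform. Section 6 assembles the training run. Section 7 proves the lower bound and the return of fluctuations, and Section 8 concludes.

## 2 The learning model

With $\phi=\tanh$, the network obeys

$$\dot x_i=-x_i+g\sum_jJ_{ij}\phi(x_j)+W_iy,\qquad y=\frac1N\sum_iw_i\phi(x_i),\qquad \dot w_i=\alpha\,(y^*-y)\,\phi(x_i).\tag{2.1}$$

Here $g>1$, $\alpha>0$, and the target $y^*(t)$ is continuous. The variables $J_{ij}\sim\mathcal N(0,1/N)$, $W_i\sim\mathcal N(0,1)$ and $x_i(-t_0)\sim\mathcal N(0,\Delta_0)$ are independent, with $\Delta_0>0$. The network runs with $w=0$ during an arbitrary preparation period $[-t_0,0]$, and learning begins at $t=0$.

This is the normalization of the DMFT in [7] with $\sigma_{fb}=1$. Our $y$ is the normalized output of that paper, and our constant target is $a=A/\sqrt N$. Throughout, $c$ and $K$ denote positive constants that may change from line to line.

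## 3 DMFT analysis and the trained state

It is convenient to write the DMFT as an ordinary differential equation. Let $\xi,W,G_1,G_2,\dots$ be independent standard Gaussians. Let $L^2$ be the space of their square-integrable functions, and let $\mathcal H\subset L^2$ be their closed linear span. Mapping an orthonormal basis of $L^2$ to the $G_j$ defines an isometry $U:L^2\to\mathcal H$ whose range is orthogonal to $\xi$ and $W$. Put $\mathcal F(x)=-x+gU\phi(x)$. For $x\in\mathcal H$ and $w\in L^2$, consider

$$\dot x=\mathcal F(x)+yW,\qquad y=\langle w,\phi(x)\rangle,\qquad \dot w=\alpha(y^*-y)\phi(x),\tag{3.1}$$

with $x(-t_0)=\sqrt{\Delta_0}\,\xi$ and the same preparation period.

All $L^p$ norms with $p<\infty$ are proportional on $\mathcal H$, so $\phi:\mathcal H\to L^2$ is smooth with bounded derivatives. Solutions are global because $\frac{d}{dt}\|w\|^2=2\alpha(y^*-y)y\le\alpha (y^*)^2/2$. The correlations $\Delta(t,s)=\langle x(t),x(s)\rangle$ and $C(t,s)=\langle\phi(x(t)),\phi(x(s))\rangle$ satisfy

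$$\Delta(t,s)=\Delta_0e^{-t-s-2t_0}+\int_{-t_0}^t\!\int_{-t_0}^se^{t'-t+s'-s}\big[g^2C(t',s')+y(t')y(s')\big]ds'dt',\tag{3.2}$$

$$y(t)=\alpha\int_0^t(y^*(s)-y(s))\,C(t,s)\,ds.\tag{3.3}$$

These are the equations of [7]. Appendix A shows that the output of (2.1) converges to that of (3.1) on every finite time interval.

We use three Gaussian facts, for $x,x',h\in\mathcal H$.

**(F1)** $\|\phi'(x)h\|^2\le\mathbb E[\phi'(x)^2]\,\|h\|^2$. To see this, split $h$ into a multiple of $x$ and an independent part, and note that $\phi'(x)^2$ and $x^2$ are negatively correlated.

**(F2)** If $h\perp x'$, integration by parts gives $\mathbb E[h\phi'(x')\phi(x)]=\langle h,x\rangle\,\mathbb E[\phi'(x')\phi'(x)]$.

**(F3)** Write $g^2\mathbb E[\phi(x)\phi(x')]=\Psi(q;u,u')$, where $q$ is the covariance and $u,u'$ are the variances. Then $\Psi$ is odd in $q$, and $\partial_q\Psi=g^2\mathbb E[\phi'(x)\phi'(x')]\in(0,g^2]$. For $q\ge0$ it is nonincreasing in each variance, since $\partial_u\Psi=\frac12g^2\mathbb E[\phi''(x)\phi(x')]\le0$. By Mehler's expansion, $\Psi(\cdot\,;u,u)$ is strictly convex on $[0,u]$.

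Let $\mathbb E_u$ denote the average over $\mathcal N(0,u)$. The critical feedback of [7] is defined by

$$g^2\mathbb E_{u_c}\phi'^2=1,\qquad y_c^2=u_c-g^2\mathbb E_{u_c}\phi^2 .$$

It is positive by the Gaussian Poincaré inequality. For $a\ge0$, let $u_a$ be the positive root of $u=g^2\mathbb E_u\phi^2+a^2$. The root is unique because the right side divided by $u$ is strictly decreasing. From now on $a>y_c$. Equivalently, $u_a>u_c$ and

$$\rho^2:=g^2\mathbb E_{u_a}\phi'^2<1 .$$

The *reference run* is the solution of (3.1) with $y^*\equiv a$. We say that it *converges* if $y\to a$ and $(x,w)$ has a norm limit $(x_a,w_\infty)$. Writing $\phi_a=\phi(x_a)$, we then have $x_a=gU\phi_a+aW$ and $\|x_a\|^2=u_a$. Define

$$Bh=\phi'(x_a)h,\qquad M=gUB .$$

By (F1), $\|M\|\le\rho$, and $gU\phi$ is a contraction on some ball $\mathcal B$ around $x_a$. Two solutions of the first equation of (3.1), with drives $y_1$ and $y_2$, therefore satisfy

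$$\|x_1-x_2\|(t)\le e^{-c(t-s)}\|x_1-x_2\|(s)+\int_s^te^{-c(t-t')}|y_1-y_2|\,dt'\tag{3.4}$$

while both remain in $\mathcal B$.

We extend inner products bilinearly to complex vectors. As in [3], the loop gain is $G(s)=\langle w_\infty,B(1+s-M)^{-1}W\rangle$. We call the trained state *stable* if

$$s(1-G(s))+\alpha\|\phi_a\|^2\ne0\qquad\text{for }\operatorname{Re}s\ge0.\tag{3.5}$$

Section 7.1 shows that this is linear stability transverse to the set of equilibria, with learning included.

**Proposition 1.** *(a) If $a>y_c$ and the reference output satisfies $y\le a$ and $y\to a$, then the reference run converges.*

*(b) There is $a_0=a_0(g,\Delta_0)>y_c$ such that, for all $a\ge a_0$ and $0<\alpha\le1/16$, the reference run converges and the trained state is stable.*

Case (a) includes the monotone learning curves assumed in [7]. Case (b) makes both theorems below unconditional in its range. The proof is in Appendix B.

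**Theorem 1.** *Let $a>y_c$, and suppose that the reference run converges. Fix $\delta>0$ and a continuous $Y:[0,T]\to\mathbb R$ with $Y(0)=a$. There is $K$ with the following property. For every sufficiently small $\epsilon>0$ and every sufficiently late $t_1$, there are times $t_1<t_2<t_3\le t_1+K\epsilon^{-2}$ and a continuous target such that the solution of (3.1) satisfies:*

1. *$|y^*-a|\le\epsilon$ at all times, and $y^*=a$ outside $[t_1,t_2]$;*
2. *$|y-a|\le\delta$ on $[t_1,t_3]$;*
3. *$|y(t_3+t)-Y(t)|\le\delta$ for $0\le t\le T$.*

*With the same deterministic target, the network (2.1) satisfies 2 and 3 with probability tending to one as $N\to\infty$.*

**Theorem 2.** *Let $a>y_c$, and suppose that the reference run converges to a stable state. There are $c,K>0$ such that, for every continuous target, the solution of (3.1) satisfies*

$$|y(t)-a|\le K\Big(e^{-ct}+\sup_{[0,t]}|y^*-a|\Big)\qquad\text{whenever}\qquad\int_0^t(y^*-a)^2\le c .$$

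Thus a perturbation of amplitude $\epsilon$ that lasts less than $c\epsilon^{-2}$ moves the late output by only $O(\epsilon)$. For a stable state, the duration in Theorem 1 has the optimal order whenever $\max|Y-a|>\delta$.

Sections 4–7 assume that the reference run converges.

## 4 Learning as a rigid rotation of the readout

We choose the output first and deduce the target. Take a state and a $C^1$ function $y$ that starts at its current output. Solve the first equation of (3.1), write $\phi=\phi(x(t))$, and solve the linear equation

$$\dot w=\beta\phi,\qquad \beta=\frac{\dot y-\langle w,\dot\phi\rangle}{\|\phi\|^2}.\tag{4.1}$$

Then $\langle w,\phi\rangle=y$, so we have a solution of (3.1) for the target

$$y^*=y+\beta/\alpha .\tag{4.2}$$

We use this only near $x_a$, where $\phi\neq0$. If two solutions of (4.1) share the same $x$ and output, their difference is orthogonal to $\phi$ and its derivative is parallel to $\phi$. Their distance is therefore constant, which is the rigidity mentioned in the introduction.

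The readouts that make $x_a$ an equilibrium form the hyperplane $\mathcal S=\{w:\langle w,\phi_a\rangle=a\}$. We move along it with sinusoids, as in nonholonomic control [12]. Let $P$ be the orthogonal projection onto $\phi_a^\perp$. For $\omega>0$, set

$$\psi_\omega=B(1+i\omega-M)^{-1}W,\qquad P\psi_\omega=e_\omega+ie'_\omega,\qquad z_\omega(w)=1-\langle w,\psi_\omega\rangle ,$$

with $e_\omega,e'_\omega$ real.

**Lemma 1.** *The vectors $e_\omega,e'_\omega$, for $\omega>0$, are linearly independent.*

*Proof.* If $PBh=0$, then $h$ is a multiple of $\sinh(2x_a)$, which is Gaussian only when that multiple is zero. So $PB$ and $M$ are injective. A linear relation would therefore give one among the vectors $(1\pm i\omega-M)^{-1}W$. Clearing denominators gives $Q(M)W=0$ for a nonzero polynomial $Q$. Since $M$ is injective, we may assume $Q(0)\neq0$. But $W$ is orthogonal to the range of $M$, so $\langle W,Q(M)W\rangle=Q(0)$, a contradiction. ∎

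Let $\Pi_\omega=\operatorname{span}(e_\omega,e'_\omega)$. On $\mathcal S$, define the affine vector field

$$X_\omega(w)=\operatorname{Re}z_\omega(w)\,e'_\omega-\operatorname{Im}z_\omega(w)\,e_\omega .$$

Its linear part, $\Omega_\omega v=\langle v,e'_\omega\rangle e_\omega-\langle v,e_\omega\rangle e'_\omega$, is antisymmetric and is invertible on $\Pi_\omega$. Its flow $R^\tau_\omega$ therefore rotates each plane $w+\Pi_\omega$ about the point where $z_\omega=0$. The flow is periodic, so inverse rotations are also obtained with $\tau\ge0$.

**Lemma 2.** *Fix $\omega,\tau>0$ and $w_0\in\mathcal S$. Start within $O(\eta)$ of $(x_a,w_0)$, with output $a$. Prescribe $y=a+\eta(\cos\omega t-1)$ for $\lfloor\tau\|\phi_a\|^2/(\pi\eta^2)\rfloor$ periods. As $\eta\to0$, the target is $a+O(\eta)$ throughout, and the final state is $(x_a,R^\tau_\omega w_0)+O(\eta)$.*

*Proof.* By (3.4), $x-x_a=O(\eta)$. This difference therefore solves the linearized equation up to $O(\eta^2)$. The periodic solution of the linearized equation is $\eta\chi$, where

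$$\chi(t)=\operatorname{Re}\big[e^{i\omega t}(1+i\omega-M)^{-1}W\big]-(1-M)^{-1}W .$$

Since $\|M\|<1$, both $x-x_a-\eta\chi$ and its derivative are $O(\eta^2+\eta e^{-ct})$.

Let $\tilde w$ be the projection of $w$ on $\mathcal S$. Work until $\tilde w$ first reaches distance one from the circle through $w_0$. The identity $\langle w,\phi\rangle=y$ gives $w-\tilde w=O(\eta)$. Hence

$$\beta=\eta\|\phi_a\|^{-2}\operatorname{Re}\big[i\omega z_\omega(\tilde w)e^{i\omega t}\big]+O(\eta^2+\eta e^{-ct}),$$

$$\dot{\tilde w}=\beta P(\phi-\phi_a)=\eta^2\|\phi_a\|^{-2}\operatorname{Re}\big[i\omega z_\omega(\tilde w)e^{i\omega t}\big]PB\chi+O(\eta^3+\eta^2e^{-ct}).$$

During one period $\tilde w$ changes by $O(\eta^2)$. Its increment over the $j$th period is therefore

$$\pi\eta^2\|\phi_a\|^{-2}X_\omega(\tilde w)+O(\eta^3+\eta^2e^{-cj}).$$

This is an Euler step for $R_\omega^\tau$, and the errors sum to $O(\eta)$. The discrete Gronwall inequality keeps $\tilde w$ within $O(\eta)$ of the exact flow, so the stopping distance is never reached. Equation (4.2) bounds the target. ∎

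We next find which readouts these rotations reach. Let $\mathcal V$ be the closed span of the vectors $PBM^jW$, $j\ge0$.

**Lemma 3.** *The images of $w_\infty$ under finite products of the rotations $R_\omega^\tau$ are dense in $w_\infty+\mathcal V$.*

*Proof.* Choose a frequency interval $I$ so short that, for $\omega,\omega'\in I$, no nonzero vector of $\Pi_\omega$ is orthogonal to $\Pi_{\omega'}$. This is possible by Lemma 1 and continuity. Let $\mathcal V_0$ be the algebraic span of these planes. If $v\perp\mathcal V_0$, then

$$\sum_{j\ge0}(1+i\omega)^{-j-1}\langle v,PBM^jW\rangle=0\qquad(\omega\in I),$$

so every coefficient vanishes. Thus $\mathcal V_0$ is dense in $\mathcal V$.

By Lemma 1 there is a real linear functional $\ell$ on $\mathcal V_0$ with $\ell(e_\omega)+i\ell(e'_\omega)=z_\omega(w_\infty)$. It is unbounded. Otherwise $\ell=\langle v,\cdot\rangle$ for some $v\in\mathcal V$, and $z_\omega(w_\infty+v)$ vanishes on $I$. By analyticity it then vanishes for every $\omega$, whereas it tends to one as $\omega\to\infty$.

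Take finitely many of the planes, let $V=\Pi_1+\dots+\Pi_m$, and let $p\in V$ represent $\ell$ on $V$. All $m$ rotations fix $w_\infty+p$. With this point as origin, they act on $V$ as $e^{\tau\Omega_j}$. We claim that the compact group obtained by closing their products is transitive on each sphere of $V$.

This is clear for $m=1$. For the induction step, put $V'=\Pi_1+\dots+\Pi_{m-1}$. On a given orbit choose a point $v+n$, with $v\in V'$ and $n\perp V'$, for which $\|n\|$ is minimal. By induction, the orbit contains $v'+n$ for every $v'\in V'$ with $\|v'\|=\|v\|$. Differentiating $\|n\|^2$ along the last rotation at these points gives $\langle\Omega_mn,v'\rangle=0$. If $v\ne0$, it follows that $\Omega_mn\perp V'$. If $v=0$, the whole orbit is orthogonal to $V'$, and the same conclusion holds. Since $\Omega_mn\in\Pi_m$, the choice of $I$ forces $\Omega_mn=0$. Then $n\perp\Pi_m$, so $n=0$. Every orbit thus meets $V'$, and the claim follows.

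The closure of the reachable set therefore contains $w_\infty+v$ whenever $v\in V$ and $\|v-p\|=\|p\|$. This condition reads $\|v\|^2=2\ell(v)$, and its solutions are dense in $\mathcal V_0$. Indeed, given any $v\in\mathcal V_0$, choose $v'\in\mathcal V_0$ with $\|v'\|$ as small and $\ell(v')$ as large as desired. Then $\|v+tv'\|^2-2\ell(v+tv')$ changes sign for $t\in[-1,1]$. ∎

## 5 A readout that stores a waveform

We now find readouts near $w_\infty+\mathcal V$ for which a trajectory leaving $x_a$ traces $Y$. Extend $Y$ by $Y(t)=a$ for $t\le0$.

The fixed-point equation and Gaussian regression give

$$\langle Mh,x_a\rangle=g^2\langle Bh,\phi_a\rangle=\lambda\langle h,x_a\rangle,\qquad \lambda=\frac{g^2}{u_a}\mathbb E[x_a\phi(x_a)\phi'(x_a)]>0 .\tag{5.1}$$

The corresponding splitting of the response, along and orthogonal to $x_a$, appears in [3]. Define

$$h_0=W-\lambda^{-1}MW,\qquad h_j=M^jh_0 .$$

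Every $h_j$ is orthogonal to $x_a$, so $Bh_j=PBh_j\in\mathcal V$ by (5.1). Also $\langle h_0,W\rangle=1$, while $\langle h_j,W\rangle=0$ for $j\ge1$. Put

$$k(x)=g^2\mathbb E[\phi'(x_a)\phi'(x)],\qquad b(x)=-\langle h_0,gU\phi(x)\rangle .$$

The function $k$ is bounded below by a positive constant on bounded sets, and $k(x_a)=\rho^2$. By (F2),

$$g^2\langle Bh,\phi(x)\rangle=k(x)\langle h,x\rangle\qquad(h\perp x_a).\tag{5.2}$$

For any drive, the coordinates $f_j=\langle h_j,x\rangle$ consequently obey the exact equations

$$\dot f_0+f_0=y-b(x),\qquad \dot f_{j+1}+f_{j+1}=k(x)f_j .\tag{5.3}$$

In particular $b(x_a)=a$. Measured by the clock $\sigma=\int k\,dt$, the functions $e^tf_j$ are successive antiderivatives of one another. This remains true far from the fixed point, and it lets us place an approximation of any trajectory inside a single hyperplane.

**Lemma 4.** *For every $\delta>0$ there are $h\in\operatorname{span}\{h_j\}$ with $\langle h,W\rangle=1$, and a solution of $\dot x^\circ=\mathcal F(x^\circ)+y^\circ W$ on $(-\infty,T]$, such that*

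$$\langle h,x^\circ\rangle\equiv0,\qquad |y^\circ-Y|\le\delta,\qquad (x^\circ,y^\circ)=(x_a,a)+O(e^t).$$

*Proof.* By approximation, assume that $Y$ is smooth on $\mathbb R$ and still equals $a$ for $t\le0$. Let $x_Y$ be the response to the drive $Y$, with $x_Y=x_a$ for $t\le0$. Let $\sigma_Y(t)=\int_0^tk(x_Y)$. This function is strictly increasing, so

$$Y-b(x_Y)=k(x_Y)e^{-t}\,\Theta_Y(\sigma_Y)$$

defines a smooth function $\Theta_Y$ on $(-\infty,\sigma_Y(T+1)]$ that vanishes for $\sigma\le0$. The pair $(x_Y,\sigma_Y)$ solves

$$\dot x=\mathcal F(x)+yW,\qquad\dot\sigma=k(x),\qquad y=b(x)+k(x)e^{-t}\Theta(\sigma)\tag{5.4}$$

with $\Theta=\Theta_Y$.

Let $\Lambda$ be a Lipschitz constant of the vector field (5.4) for $\Theta=0$. Fix $\nu$ so that $\mu=\nu\rho^2-1\ge\max(1,4\Lambda)$. Apply the $C^1$ Weierstrass theorem in the variable $e^{\nu\sigma}$. For any $\theta>0$, it gives

$$\Theta(\sigma)=\sum_{m=1}^nc_me^{m\nu\sigma},\qquad |\Theta-\Theta_Y|+|\Theta'-\Theta_Y'|\le\theta e^{\nu\sigma}.$$

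For $t\le0$, write (5.4) as an integral equation from $-\infty$ for $Z=(x-x_a,\sigma-\rho^2t)$. When $\|Z\|\le1$, the term containing $\Theta$ has size and Lipschitz constant $O(\theta e^{\mu t})$. The remaining terms vanish at $Z=0$. On the unit ball of the norm $\sup_{t\le0}e^{-\mu t}\|Z\|$, the integral map thus has Lipschitz constant at most $\Lambda/\mu+O(\theta)$, and the image of zero is $O(\theta)$. It has a fixed point of norm $O(\theta)$. Gronwall's inequality continues this solution to time $T$, with $y=Y+O(\theta)$ throughout. Call it $(x^\circ,y^\circ)$.

Integrating (5.3) from $-\infty$ along this solution gives

$$e^tf_j=\sum_{m=1}^nc_m(m\nu)^{-j-1}e^{m\nu\sigma}.$$

Hence $h=\prod_{m=1}^n(1-m\nu M)\,h_0$ satisfies $\langle h,x^\circ\rangle=0$ and $\langle h,W\rangle=1$. ∎

By (5.2), a large readout along $-Bh$ pushes the state towards this hyperplane. This is the principle of high-gain feedback [13]. We need it on an infinite time interval, with learning on.

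**Proposition 2.** *For every $\delta>0$ there are $v\in\mathcal V$ and $\gamma>0$ with the following property. For every $w_1\in\mathcal S$ with $\|w_1-w_\infty-v\|\le1$, the system (3.1) with $y^*\equiv a$ has a solution on $(-\infty,T]$ satisfying*

$$(x^\sharp,w^\sharp)=(x_a,w_1)+O(e^{\gamma t}),\qquad |y^\sharp-Y|\le\delta .$$

*Proof.* Apply Lemma 4 with $\delta/2$. Set $v=-\kappa^{-1}g^2Bh$, where $\kappa>0$ will be small. Then $w_b=w_1-v$ lies in $\mathcal S$, within distance one of $w_\infty$. All estimates below are uniform in such $w_b$ and in $\kappa\le1$.

Write $w=w_1+q$ and $x=\tilde x+\kappa SW$, where $\tilde x\perp h$ and $S$ is a scalar. Put $y_0(x)=-\langle h,\mathcal F(x)\rangle$, so that $y_0(x_a)=a$. By (5.2), the system becomes

$$y=\langle w_b+q,\phi(x)\rangle-k(x)S,$$

$$\dot{\tilde x}=\mathcal F(x)+y_0(x)W,\qquad \dot q=\alpha(a-y)\phi(x),\qquad \kappa\dot S=y-y_0(x).$$

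Introduce $\zeta=(\tilde x-x_a,q)$, and define $r$ by

$$S=\frac{\langle w_b+q,\phi(\tilde x)\rangle-y_0(\tilde x)}{k(\tilde x)}+\sqrt\kappa\,r .$$

Then $y=y_0(\tilde x)-\sqrt\kappa\,k(\tilde x)r+O(\kappa)$ on bounded sets, and

$$\dot\zeta=F(\zeta)+\sqrt\kappa\,N_1(\zeta,r),\qquad \kappa\dot r=-k(\tilde x)r+\sqrt\kappa\,N_2(\zeta,r),\tag{5.5}$$

where

$$F(\zeta)=\big(\mathcal F(\tilde x)+y_0(\tilde x)W,\ \alpha(a-y_0(\tilde x))\phi(\tilde x)\big).$$

The remainders $N_1,N_2$ are uniformly Lipschitz on bounded sets. They vanish at $(0,0)$, which is an equilibrium for every $\kappa$.

Differentiating $\langle h,x^\circ\rangle=0$ gives $y^\circ=y_0(x^\circ)$. The reduced equation $\dot\zeta=F(\zeta)$ therefore has the solution

$$\zeta^\circ(t)=\Big(x^\circ-x_a,\ \alpha\int_{-\infty}^t(a-y^\circ)\phi(x^\circ)\Big)=O(e^t).$$

We perturb it by the Lyapunov–Perron method. The operator $L=DF(0)$ is block triangular, with one diagonal block equal to zero. The other is the restriction to $h^\perp$ of $(1-W\langle h,\cdot\rangle)(M-1)$. This is a rank-one perturbation of $M-1$ with range in $h^\perp$. Its spectrum in the open right half-plane lies among the zeros of an analytic determinant tending to one at infinity, and so is countable. Choose $\gamma\in(0,1)$ such that $L$ has no spectrum with real part $\gamma$. We use the norm $\sup e^{-\gamma t}\|\cdot\|$.

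Let $P_-$ and $P_+$ be the spectral projections of $L$ to the left and right of that line. On $(-\infty,T_1]$, the map

$$f\mapsto\int_{-\infty}^te^{(t-s)L}P_-f(s)\,ds-\int_t^{T_1}e^{(t-s)L}P_+f(s)\,ds$$

is a right inverse of $\partial_t-L$, with a bound independent of $T_1$. Since $DF(\zeta^\circ(t))\to L$ as $t\to-\infty$, a Neumann series gives a bounded right inverse of $\partial_t-DF(\zeta^\circ)$ when $T_1$ is sufficiently negative. Solving the initial value problem on $[T_1,T]$ extends it to a bounded right inverse $\mathcal R$ on $(-\infty,T]$.

The scalar operator $\kappa\partial_t+k(x^\circ)$ is inverted by integration from $-\infty$. Its inverse $\mathcal R_\kappa$ has norm at most $1/\inf k(x^\circ)$.

With $\zeta=\zeta^\circ+\zeta_1$, it now suffices to solve

$$\zeta_1=\mathcal R\big[F(\zeta)-F(\zeta^\circ)-DF(\zeta^\circ)\zeta_1+\sqrt\kappa N_1\big],\qquad r=\mathcal R_\kappa\big[(k(x^\circ)-k(\tilde x))r+\sqrt\kappa N_2\big].$$

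On a ball of radius $\varrho\le1$, the right sides have size $O(\varrho^2+\sqrt\kappa)$ and Lipschitz constant $O(\varrho+\sqrt\kappa)$. For $\varrho=\kappa^{1/3}$ and small $\kappa$, they define a contraction of that ball. Its fixed point solves (5.5), decays as $e^{\gamma t}$, and has output $y^\circ+O(\kappa^{1/3})$. Fix $\kappa$ so that this error is at most $\delta/2$. ∎

## 6 Time evolution of the perturbed run

We now prove Theorem 1. Apply Proposition 2 with $\delta/4$. By Lemma 3, we can choose its readout $w_1$ to be the image of $w_\infty$ under finitely many rotations. These rotations and the solution $(x^\sharp,w^\sharp)$ are now fixed. Constants may depend on them, but not on the small parameter $\eta$ or on $t_1$.

### 6.1 Early time: ordinary training

Take $t_1$ so late that the reference run stays within $\eta$ of its limit from then on. Along it, $y-a$ and $\dot y$ are then $O(\eta)$. Use the target $a$ until $t_1$.

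On $[t_1,t_1+1]$, prescribe the output by multiplying the reference deviation $y-a$ by a smooth cutoff that falls from one to zero. Equations (3.4), (4.1) and (4.2) give $y^*=a+O(\eta)$. The final state is $(x_a,w_\infty)+O(\eta)$, with $y=a$ and $\dot y=0$.

### 6.2 Intermediate time: rotation

Apply Lemma 2 once for each rotation. Every piece begins and ends with $y=a$ and $\dot y=0$, so the output is $C^1$ and the target is continuous. Both remain $a+O(\eta)$. After a time $O(\eta^{-2})$, the state is $(x_a,w_1)+O(\eta)$.

### 6.3 Late time: release

Shift the time origin so that the last rotation ends at $t_\eta=\gamma^{-1}\log\eta$. At this time our state is within $O(\eta)$ of $(x^\sharp,w^\sharp)$. Fix $T_0>0$ such that $x^\sharp$ lies within half the radius of $\mathcal B$ from $x_a$ for $t\le-T_0$.

Prescribe $y=a+\vartheta(t)(y^\sharp-a)$, where the smooth cutoff $\vartheta$ rises from zero to one on $[t_\eta,t_\eta+1]$. By (3.4), the differences $x-x^\sharp$ and $y-y^\sharp$, and their first derivatives, are $O(\eta e^{-c(t-t_\eta)})$ up to time $-T_0$.

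Both $w$ and $w^\sharp$ solve linear equations of the form (4.1). Their coefficients are $O(e^{\gamma t}+\eta e^{-c(t-t_\eta)})$, so their integrals are bounded independently of $\eta$. The coefficients of the two equations differ by $O(\eta e^{-c(t-t_\eta)})$. Gronwall's inequality gives $w-w^\sharp=O(\eta)$ on $[t_\eta,-T_0]$. The solution $(x^\sharp,w^\sharp)$ has target exactly $a$, so (4.2) gives $y^*=a+O(\eta)$.

Finally, multiply $y^*-a$ by a cutoff that falls to zero on $[-T_0-1,-T_0]$, and keep $y^*=a$ afterwards. On the fixed interval $[-T_0-1,T]$, Gronwall's inequality for (3.1) keeps the resulting state within $O(\eta)$ of $(x^\sharp,w^\sharp)$.

Let $t_2$ and $t_3$ be the original times corresponding to $-T_0$ and $0$. Take $\eta$ to be a sufficiently small fixed multiple of $\epsilon$. Then property 1 holds and $t_3-t_1=O(\epsilon^{-2})$. For small $\epsilon$, properties 2 and 3 hold with $\delta/2$. Appendix A transfers them to the finite network with tolerance $\delta$. ∎

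## 7 Limits of the stable regime

### 7.1 The lower bound

To prove Theorem 2, put

$$d=y^*-a,\qquad r=\langle w,\phi_a\rangle-a,\qquad Z=(x-x_a,r),\qquad p=P(w-w_\infty).$$

We have $y-a=r+\langle w,\phi-\phi_a\rangle$ and $\dot p=\alpha(d+a-y)P(\phi-\phi_a)$. For $\|Z\|+\|p\|\le1$, it follows that

$$\|\dot Z-\mathcal AZ\|\le K(\|Z\|+\|p\|)\|Z\|+K|d|,\qquad \|\dot p\|\le K(\|Z\|^2+d^2),\tag{7.1}$$

where

$$\mathcal A(h,r)=\big((M-1)h+lW,\ -\alpha\|\phi_a\|^2l\big),\qquad l=r+\langle w_\infty,Bh\rangle .$$

For $\operatorname{Re}s\ge0$, eliminate $h$ from the resolvent equation of $\mathcal A$. This leaves two scalar equations for $(r,l)$, whose determinant is the expression in (3.5). The spectrum of the bounded operator $\mathcal A$ therefore lies in the open left half-plane.

Hence $\mathcal E(Z)=\int_0^\infty\|e^{t\mathcal A}Z\|^2dt$ is comparable to $\|Z\|^2$. By (7.1), there is $\theta>0$ such that

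$$\dot{\mathcal E}\le-c\mathcal E+Kd^2\qquad\text{while }\|Z\|+\|p\|\le\theta.\tag{7.2}$$

On any interval $[t',t]$ where this condition holds, integration gives

$$\|Z(t)\|^2+\int_{t'}^t\|Z\|^2+\|p(t)-p(t')\|\le K\Big(\|Z(t')\|^2+\int_{t'}^td^2\Big).\tag{7.3}$$

Fix $t'$ at which the reference run is much closer than $\theta$ to its limit. If $\int d^2$ is small enough, Gronwall's inequality on $[0,t']$ gives the same for the perturbed run. Then (7.3) prevents $\|Z\|+\|p\|$ from reaching $\theta$ as long as $\int_0^td^2\le c$. Integrating (7.2) and using $|y-a|\le K\|Z\|$ proves the bound for $t\ge t'$. For $t\le t'$, it follows from $y^2\le\|w\|^2\le\alpha(a^2t'+c)$. ∎

### 7.2 The return of fluctuations

In [7], the chaotic regime is distinguished by persistent fast fluctuations. We show that a suitable waveform restores them. First we check that activity cannot die out.

**Lemma 5.** *Let $x$ start from $\sqrt{\Delta_0}\,\xi$ or from $x_a$, and be driven by a bounded continuous $y\ge0$ that is not identically zero. Then $x(t)\not\to0$.*

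*Proof.* Fix $r\in(1/g,1)$ and put $f=\langle(1-rU)^{-1}W,x\rangle$. Gaussian integration by parts gives

$$\dot f=\big(rg\,\mathbb E\phi'(x)-1\big)f+y .$$

The initial value is either $0$ or $a/(1-rg\mathbb E\phi'(x_a))>0$. Thus $f$ is eventually positive. If $x\to0$, the coefficient of $f$ tends to $rg-1>0$, and $f$ diverges. This is impossible. ∎

We also use the inequality $\frac d{dt}\|x\|\le-\|x\|+(g^2\|\phi(x)\|^2+y^2)^{1/2}$. It shows that

$$y\to a'\ge0\quad\Longrightarrow\quad\limsup\|x\|^2\le u_{a'}.\tag{7.4}$$

**Proposition 3.** *Let $x_Y$ start at $x_a$ and be driven by $Y(t)=a\max(1-t,0)$. Then its correlation satisfies $\Delta(t,s)\to0$ as $t\to\infty$ for each $s$, and*

$$\limsup_{t\to\infty}\Delta(t,t)<u_c,\qquad \limsup_{t\to\infty}\|\dot x_Y(t)\|>0 .$$

*Proof.* The closed subspace $\mathcal K=\{h\in\mathcal H:\langle h,x_Y(t)\rangle\to0\}$ contains $\xi$ and $W$. By (F3),

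$$|(1+\partial_t)\langle U\phi(h),x_Y\rangle|\le g|\langle h,x_Y\rangle| ,$$

so $U\phi$ maps $\mathcal K$ into itself. Hence $\mathcal K$ is invariant under the first equation of (3.1), with any drive. It contains the reference run, its limit $x_a$, and every $x_Y(s)$. This proves the decay of correlations. The variance bound follows from (7.4), since $u_0<u_c$.

Suppose that $\dot x_Y\to0$. Then $\Delta(t,s)=g^2C(t,s)+o(1)$ as $t,s\to\infty$. On the diagonal, this forces convergence to $0$ or $u_0$, and Lemma 5 excludes $0$. Every limit point of $\Delta(t,s)$ then solves $q=\Psi(q;u_0,u_0)$. By (F3), the only roots are $0$ and $\pm u_0$. Continuity from the diagonal gives $\Delta(t,s)\to u_0$ as $t,s\to\infty$, which contradicts the decay of correlations. ∎

Apply Theorem 1 to this waveform on $[0,T]$. By (3.4) and Gronwall's inequality, taking $\delta$ small makes the state follow $x_Y$ as closely as desired, and $T$ is arbitrary. For large $T$, the network thus loses its correlation with the trained state, violates the stability condition $g^2\mathbb E\phi'^2<1$, and fluctuates again. Throughout this episode the delta rule is acting on the exact target $a$.

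## 8 Conclusion

When training on a constant $a>y_c$ converges to a linearly stable mean-field state, that state tolerates target perturbations of amplitude $\epsilon$ for a duration of order $\epsilon^{-2}$, and in the worst case no longer. After that duration, the same small amplitude suffices to produce any prescribed waveform starting at $a$. The output alone therefore cannot certify that the network will remain in the stable regime, because large rotations of the readout can occur while it barely moves.

The result has several limits. The perturbation is carefully designed, and we have not estimated how its duration depends on the waveform. The network size tends to infinity at fixed $\epsilon$, with no rate. Convergence is proved outright only in the range of Proposition 1(b); for the value $a=1$ simulated in [7], Theorem 1 relies on the monotone approach to the target assumed there. Proposition 3 establishes persistent fluctuations and loss of correlation, but it does not compute a Lyapunov exponent. It remains open whether noise in the target can cause large excursions through the same rotations.

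## A Derivation of the mean-field limit

Fix a continuous target and a finite time horizon. We show that the output of (2.1) converges uniformly in probability to that of (3.1). Give $\mathbb R^N$ the inner product $\langle v,v'\rangle_N=N^{-1}\sum_iv_iv_i'$. With probability tending to one, $\|J\|\le3$, and the feedback vector and initial state have bounded norms.

We use the following case of [14, Theorem 5.4]. Build a fixed finite family of vectors from Gaussian input vectors with i.i.d. centered coordinates, independent of $J$, using linear combinations and the map $v\mapsto J\phi(v)$. Then coordinate averages of bounded continuous functions converge almost surely to expectations for a centered Gaussian family. In that family, $J\phi(v)$ is uncorrelated with the inputs, and its covariance with $J\phi(v')$ is $\mathbb E[\phi(v)\phi(v')]$. This is the family obtained by replacing $J$ with $U$.

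Let $\tilde x$ be the finite network driven by the deterministic output $y$ of (3.1), and put $\tilde w=\alpha\int_0^t(y^*-y)\phi(\tilde x)$. Euler's method approximates both $\tilde x$ and $x$, uniformly in $N$. Applying the quoted theorem to the Euler iterates, and then refining the step, gives

$$\langle\phi(\tilde x(t)),\phi(\tilde x(s))\rangle_N\to C(t,s)$$

uniformly in probability. By (3.3), $\langle\tilde w,\phi(\tilde x)\rangle_N\to y$ as well.

Thus $(\tilde x,\tilde w)$ solves (2.1) up to a uniformly vanishing error. The vector field of (2.1) is Lipschitz on bounded sets, uniformly in $N$. Its solution is bounded by the same estimate on $\|w\|^2$ as in Section 3. Gronwall's inequality completes the proof. ∎

## B Convergence of the reference run

As long as $y\le a$, the reference run has $y\ge0$, $\Delta>0$ and $C>0$. Indeed, while $\Delta\ge0$, (F3) and (3.3) give $C\ge0$ and $y\ge0$. Then (3.2) gives $\Delta\ge\Delta_0e^{-t-s-2t_0}$, so positivity persists.

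**Proof of Proposition 1(a).** Let $q=\liminf_{t,s\to\infty}\Delta(t,s)$. By (7.4), $0\le q\le u_a$. Equations (3.2) and (7.4), with the monotonicity in (F3), give

$$q\ge\Psi(q;u_a,u_a)+a^2\ge u_a-\rho^2(u_a-q).$$

The last step uses $\partial_q\Psi\le\rho^2$, by Cauchy–Schwarz. Since $\rho<1$, we obtain $q=u_a$, so $x(t)$ is Cauchy.

At late times $C$ is bounded below by a positive constant. Equation (3.3) then gives $\int_0^\infty(a-y)<\infty$, so $w$ converges. ∎

**Proof of Proposition 1(b).** Constants here depend only on $g$ and $\Delta_0$. Write $x=\bar yW+x^\perp$, where $\dot{\bar y}=y-\bar y$ and $x^\perp$ is independent of $W$. With $R=\max(g,\sqrt{\Delta_0})$, we have $\|x^\perp\|\le R$ and $\|\dot x^\perp\|\le2R$.

*Reaching a large output.* Let $t'$ and $t''$ be the first times at which $\|w\|$ equals $a/4$ and $a/2$. Before $t''$ we have $0\le y\le a/2$, and $\|w\|$ is nondecreasing.

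Suppose that $t''=\infty$. Then $\|w\|^2\ge(\alpha a/2)^2\iint C$ makes the nonnegative Lipschitz function $C$ integrable. This forces $C(t,t)\to0$, contrary to Lemma 5. Hence $t''<\infty$.

Put $m=\min(1,\bar y)$ and $I(t)=\alpha a\int_0^tm$. The covariance of $x^\perp$ is (3.2) without the term $y(t')y(s')$, so it is nonnegative. Given $W$, the variables $\phi(x(t))$ and $\phi(x(s))$ are therefore nonnegatively correlated. Moreover, $\mathbb E[\phi(x)\mid W]$ is odd and nondecreasing in $W$, and is at least $cm$ when $W\ge1$. It follows that $C(t,s)\ge c\,m(t)m(s)$, and so $y\ge cIm$.

For $a\ge4$, on $[t',t'']$ we have $1\le\|w\|$ and $\bar y\le\|w\|$. Hence

$$\|w\|^2\le2\alpha a\int_0^ty=2\alpha a\Big(\bar y+\int_0^t\bar y\Big)\le(2\alpha a+2I)\|w\| .$$

Since $\alpha\le1/16$, this gives $I\ge a/16$. Thus $y\ge2c_1am$ on $[t',t'']$, for some $c_1\in(0,1/2]$.

Take $a\ge1/c_1$. Whenever $\bar y\le c_1a$ on this interval, we have $y\ge2\bar y$ and so $\dot{\bar y}\ge y/2$. If $\bar y$ never reached $c_1a$, then $\int_{t'}^{t''}y\le2c_1a$. The increase in $\|w\|^2$ would be at most $4\alpha c_1a^2\le a^2/8$, whereas it equals $3a^2/16$. Once reached, the level $c_1a$ is maintained. Therefore

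$$\bar y(t'')\ge c_1a,\qquad 2c_1a\le y(t'')\le a/2 .$$

*Convergence.* Continue from $t''$ while $\bar y\ge c_1a/2$ and $\|w\|\le3a$. The density of $x$ is then at most $K/a$. For large $a$ this gives $\|\phi\|^2\ge1/2$ and, by (F1),

$$\|\phi'(x)h\|\le Ka^{-1/2}\|h\|,\qquad \|\phi'(x)W\|=\frac{\|\phi'(x)(x-x^\perp)\|}{\bar y}\le Ka^{-3/2}.\tag{B.1}$$

Let $D=\int\|\dot\phi\|$, with all integrals now taken over $[t'',t]$. The error $e=a-y$ obeys $\dot e=-\alpha\|\phi\|^2e-\langle w,\dot\phi\rangle$. Hence

$$|e(t)|+\alpha\int\|\phi\|^2|e|\le|e(t'')|+3aD,\qquad \int|\dot y|\le a+6aD.\tag{B.2}$$

Differentiating the equations for $\bar y$ and $x^\perp$ gives

$$\int|\dot{\bar y}|\le a/2+\int|\dot y|,\qquad \int\|\dot x^\perp\|\le2R+gD .$$

Together with (B.1), these imply $D\le Ka^{-1/2}(1+D)$. For large $a$, therefore, $D\le Ka^{-1/2}$.

Now (B.2) gives $y\ge2c_1a-K\sqrt a\ge c_1a$, and hence $\bar y\ge c_1a$. It also gives $\|w\|\le a/2+\sqrt2(a+K\sqrt a)<3a$. Both continuation conditions thus hold forever. The functions $\dot x$, $e$ and $\dot w$ are integrable, so the run converges with $y\to a$.

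*Stability.* We have $\|BM^jW\|=g^{-1}\|M^{j+1}W\|\le\rho^j\|BW\|$. By (B.1), for $\operatorname{Re}s\ge0$ and large $a$,

$$|G(s)|\le\frac{3a\|BW\|}{1-\rho}\le Ka^{-1/2}<1 .$$

For $s\ne0$, the number $1-G(s)+\alpha\|\phi_a\|^2/s$ then has positive real part. At $s=0$, the expression in (3.5) equals $\alpha\|\phi_a\|^2>0$. This proves (3.5). ∎
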